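\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\ud}{\mathrm d}
\newcommand{\M}{\mathsf M}
\newcommand{\Mx}{\mathsf M^{\mathrm{ext}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\icv}{\le_{\mathrm{icv}}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Reinsurance in monotone contagion models]{Optimal reinsurance in monotone contagion models: when every risk-averse insurer prefers externally-exciting risks}
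\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare an insurer whose claims are self-exciting with one whose claims form a Cox process with the same, observed, intensity. The intensity may be any nonlinear, non-Markovian functional that increases with past claims, and only first moments are required. Both insurers choose dividends at fixed dates and arbitrary per-claim reinsurance contracts. The price of cover is convex in the indemnity and proportional to the intensity, and premium income does not increase with past claims. We prove that every strategy of the first insurer is dominated by a single strategy of the second: the wealth at every date and every dividend are larger in second-order stochastic dominance. Hence self-excitation is the worse risk for every increasing concave utility, even after optimal control. Under the expected value principle the dominating contract can be taken of excess-of-loss type, with or without a limit on coverage. Examples show that the ranking can be strictly reversed when both insurers are confined to proportional reinsurance, and also when income is proportional to the intensity.
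\end{abstract}

\maketitle

\section{Introduction}

\noindent Insurance claims cluster for two reasons. An external event may raise the rate at which they arrive, as in a Cox process, or the claims may raise that rate themselves, as in the process of \citet{Hawkes}. The dynamic contagion model of \citet{DZ} contains both mechanisms. It is natural to ask which of the two is worse for an insurer who can respond by buying reinsurance.

Optimal reinsurance under contagion has been studied one criterion at a time. \citet{CLL} and \citet{BDS} use mean-variance criteria, while \citet{BCCS} and \citet{CC} use exponential utility; see \citet{ACL} for dividends and capital injections. Our starting point is the comparison in \citet[Section 7]{CC}. Under the expected value principle, and provided that their value function is increasing in the intensity, they show that the insurer cedes more in the dynamic contagion model than in the Cox model obtained by deleting the self-excited jumps. This concerns one family of preferences and one family of intensities. Moreover, deleting those jumps lowers the mean number of claims, so the effect of the mechanism is mixed with that of the claim volume.

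In this work we keep the whole intensity process and remove only the feedback. In the externally-excited model, the events that drive the intensity are observed but cost nothing, and the claims form a Cox process with that intensity. We allow every marked intensity that is nondecreasing in past claims, subject to a first-moment condition. Contracts are arbitrary per-claim indemnities with a convex price proportional to the intensity. Premium income may depend on external shocks in any way, but must not increase with past claims; a constant premium is the basic example.

Under these assumptions our main result, Theorem \ref{thm:main}, states that every reinsurance and dividend strategy in the self-exciting model is dominated in the second order, at all dates at once, by one strategy in the externally-excited model. No utility function enters the statement. It orders the optimal values for all risk-averse insurers, as well as the capital needed to meet expected shortfall limits (Corollary \ref{cor:main}). We also show that a larger claim intensity raises the marginal value of capital, for every increasing concave utility of terminal wealth (Theorem \ref{thm:marginal}).

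The form of the contract matters. Under the expected value principle, the ranking persists if both insurers are confined to excess-of-loss contracts, or to limited excess-of-loss contracts with fixed coverage (Theorem \ref{thm:XL}). For proportional reinsurance, the remaining class treated by \citet{CC}, we construct a time-inhomogeneous model in which it is strictly reversed (Theorem \ref{thm:prop}). It can also be reversed when income is proportional to the intensity (Proposition \ref{prop:rating}), so the condition on income cannot be dropped. We make no claim about ruin probabilities, or about a pointwise ordering of optimal retentions.

Without control, the related ideas are well established. \citet{KS} represented positively self-exciting processes as increasing functionals of a Poisson process and deduced association. For convex comparisons under positive dependence see \citet{MS}, \citet{DDR} and \citet{BY}. Our Cox model is a decoupled tangent process in the sense of \citet{dlPG}. These arguments do not apply to controlled losses, which need not be monotone in the claims: after a claim, the insurer may buy more cover and so lose less. We show that a monotonicity property survives at the level of marginal values. Its one-period form is proved by an exchange argument inspired by the flexible set order of \citet{Quah}.

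The paper is organized as follows. Section \ref{sec:model} describes the models and Section \ref{sec:problem} the control problem. Section \ref{sec:dp} develops the dynamic programming argument, from which Section \ref{sec:comparison} derives the comparison results. Section \ref{sec:contracts} treats the standard contracts and the counterexamples. Approximation and compactness arguments are deferred to Appendix \ref{app}.

\section{The mathematical framework}\label{sec:model}

Fix a horizon $T>0$ and a standard Borel space $E$ of marks, equipped with a finite measure $F$ and split into measurable parts $E^{(1)}$ and $E^{(2)}$. Events with a mark in $E^{(1)}$ are \emph{claims}, and the others are \emph{external shocks}. A \emph{history} $\omega$ is a finite subset of $(0,T]\times E$ with distinct time coordinates. A \emph{model} $\M$ consists of four jointly measurable real functions:
\begin{itemize}
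\item the intensity $\lambda(t,y,\omega)\ge0$, with $\int_0^T\!\int_E\lambda(t,y,\omega)F(\ud y)\ud t<\infty$ for every $\omega$;
\item the claim size $z(t,y)\ge0$, which vanishes for $y\in E^{(2)}$;
\item the rate of premium income $c(t,\omega)$;
\item the price $g(t,y,i)$ of an indemnity $i\ge0$, which is convex and nondecreasing in $i$, with $g(t,y,0)=0$.
\end{itemize}
The functions $\lambda$ and $c$ depend only on the part of $\omega$ strictly before $t$.

Let $\Pi$ be a Poisson random measure on $(0,T]\times E\times(0,\infty)$ with mean $\ud t\,F(\ud y)\,\ud\zeta$. As in \citet{BM}, the event process is constructed point by point from
\begin{equation}\label{eq:thin}
N(\ud t,\ud y)=\Pi\big(\ud t,\ud y,(0,\lambda(t,y,N)]\big).
\end{equation}
We write $\lambda_t(y)=\lambda(t,y,N)$ and $c_t=c(t,N)$. The insurer observes the completed natural filtration $\bF=\{\mathcal F_t\}$ of $N$. Unless stated otherwise, all models satisfy the next two assumptions.

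\begin{assumption}\label{ass:int}
The process $N$ does not explode on $[0,T]$, and
\[
\E\int_0^T\Big(|c_t|+\int_E\big[1+z(t,y)+g(t,y,z(t,y))\big]\lambda_t(y)F(\ud y)\Big)\ud t<\infty .
\]
\end{assumption}

\begin{assumption}\label{ass:mon}
Whenever $\wt\omega$ is obtained from $\omega$ by adding claims,
\begin{itemize}
\item[i)] $\lambda(t,y,\wt\omega)\ge\lambda(t,y,\omega)$, with equality for $y\in E^{(2)}$;
\item[ii)] $c(t,\wt\omega)\le c(t,\omega)$.
\end{itemize}
\end{assumption}

\begin{example}\label{ex:DZ}
In the dynamic contagion model of \citet{CC}, claims have i.i.d.\ sizes $Z^{(1)}_j$ and external shocks arrive at a constant rate with i.i.d.\ sizes $Z_j^{(2)}$. The claim arrival intensity is
\[
\lambda_t=\beta+(\lambda_0-\beta)e^{-\alpha t}+\sum_{T^{(1)}_j<t}e^{-\alpha(t-T_j^{(1)})}\ell(Z_j^{(1)})+\sum_{T_j^{(2)}<t}e^{-\alpha(t-T_j^{(2)})}Z_j^{(2)},
\]
with $\ell\ge0$. Assumption \ref{ass:mon} i) holds. It still holds if the exponentials are replaced by arbitrary nonnegative kernels, if a nonnegative nondecreasing function is applied to the sum, or if several lines of business excite one another.
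\end{example}

We write $\M\le\wt\M$ if the two models have the same marks, $F$, $z$ and $g$, while $\wt c\le c$ and $\wt\lambda\ge\lambda$, with $\wt\lambda=\lambda$ on $E^{(2)}$. The following observation is of the kind used by \citet{KS}.

\begin{lemma}\label{lem:mono}
Let $\wt N$ be obtained from \eqref{eq:thin} either after adding to $\Pi$ an atom with mark in $E^{(1)}$, or after replacing $\M$ by $\wt\M\ge\M$. If neither $N$ nor $\wt N$ explodes, then $\wt N$ is obtained from $N$ by adding claims.
\end{lemma}

\begin{proof}
Argue by induction over the finitely many event times. If the assertion holds before $t$, then Assumption \ref{ass:mon} i) shows that an atom at time $t$ accepted by $N$ is accepted by $\wt N$. For an external shock the converse also holds.
\end{proof}

We now remove the feedback from a chosen set of claims.

\begin{definition}\label{def:dec}
Let $B\subset E^{(1)}$ be measurable, and let $B'=\{y':y\in B\}$ be a disjoint copy of $B$, carrying a copy of $F$. The \emph{decoupled model} $\M^B$ has the additional claim marks $B'$. Its intensity on $E$ and its income are those of $\M$, computed after deleting all events with marks in $B'$. For $y\in B$, the mark $y'$ has the intensity, size and price function that $y$ has in $\M$, and the size of $y$ is reset to zero. We put $\Mx=\M^{E^{(1)}}$.
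\end{definition}

In $\Mx$ the process $N$ is a stream of costless \emph{signals}. The losses come from a process $N'$ which, given $N$, is Poisson with mean $\lambda_t(y)F(\ud y)\ud t$ on $(0,T]\times E^{(1)}$. Thus $\M$ and $\Mx$ have the same intensity process, income, prices and expected losses. They differ only in whether a loss and the resulting rise in intensity happen together. The model $\M^B$ again satisfies both assumptions, and
\begin{equation}\label{eq:iter}
(\M^{B_1})^{B_2\setminus B_1}=\M^{B_2}\qquad\text{for }B_1\subset B_2 .
\end{equation}

\begin{remark}
A stationary linear Hawkes process with exponential kernel is itself a Cox process with a hidden rate; see \citet{Pet}. That representation leaves the law of the claims unchanged. In $\Mx$ the rate is observed, and the law of the claims is in general different.
\end{remark}

\section{Problem formulation}\label{sec:problem}

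Fix an initial capital $x\in\R$ and dividend dates $0<\tau_1<\dots<\tau_m\le T$. The case $m=0$ of no dividends is allowed.

\begin{definition}
A \emph{strategy} is a pair $(I,D)$. The indemnity $I_t(y)$ is an $\bF$-predictable random field with $0\le I_t(y)\le z(t,y)$. Each dividend $D_i$ is integrable and $\mathcal F_{\tau_i}$-measurable; a negative value is a capital injection.
\end{definition}

The reinsurance premium rate is $q^I_t=\int_Eg(t,y,I_t(y))\lambda_t(y)F(\ud y)$, and the wealth is
\begin{equation}\label{eq:X}
X_t=x+\int_0^t(c_s-q_s^I)\,\ud s-\int_0^t\!\!\int_E\big(z(s,y)-I_s(y)\big)N(\ud s,\ud y)-\sum_{\tau_i\le t}D_i .
\end{equation}
By Assumption \ref{ass:int}, $\sup_t|X_t|$ is integrable. The wealth is a concave function of $(I,D)$.

\begin{example}[Premium principles]
The \emph{expected value principle} (EVP) corresponds to $g(t,y,i)=(1+\theta(t))i$, with a deterministic loading $\theta\ge0$. The variance and mean-variance principles correspond to $g(t,y,i)=(1+\theta_1(t,y))i+\theta_2(t,y)i^2$ with $\theta_1,\theta_2\ge0$.
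\end{example}

\begin{remark}
A constant interest rate $r$ is covered by discounting. One replaces $z$, $c$ and $g(t,y,i)$ by $e^{-rt}z$, $e^{-rt}c$ and $e^{-rt}g(t,y,e^{rt}i)$.
\end{remark}

A \emph{utility function} is a nondecreasing, concave, upper semicontinuous map $U:\R\to[-\infty,\infty)$ that is not identically $-\infty$. For integrable random variables we write $\xi\icv\xi'$ if $\E[\xi\wedge a]\le\E[\xi'\wedge a]$ for all $a\in\R$. This is second-order stochastic dominance. It is equivalent to $\E[U(\xi)]\le\E[U(\xi')]$ for all utility functions.

\begin{definition}
A strategy $(J,D')$ with wealth $X'$ \emph{dominates} a strategy $(I,D)$ with wealth $X$, possibly of another model, if
\[
X_t\icv X'_t\quad\text{for all }t\in[0,T],\qquad D_i\icv D'_i\quad\text{for }i=1,\dots,m.
\]
\end{definition}

A dominating strategy inherits constraints such as $D_i\ge0$ or $X_t\ge0$. Given finitely many dates $s_l\in(0,T]$ and utility functions $U_l,\Psi_i$, we also consider the value function
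\begin{equation}\label{eq:value}
v(x)=\sup_{(I,D)}\E\Big[\sum_lU_l(X_{s_l})+\sum_{i=1}^m\Psi_i(D_i)\Big].
\end{equation}
Its counterparts in $\M^B$ and $\wt\M$ are denoted by $v^B$ and $\wt v$. The criterion is called \emph{regular} if all $U_l,\Psi_i$ are Lipschitz and, when $m\ge1$, bounded above. The value is then finite.

\section{A dynamic programming approach}\label{sec:dp}

Let $\mathcal C$ be the set of nondecreasing concave functions from $\R$ to $\R$. For $f,\wt f\in\mathcal C$ write
\[
f\preceq\wt f\quad\text{if }\wt f-f\text{ is nondecreasing},
\]
that is, if $\wt f$ has the larger marginal value everywhere. By concavity, $f\preceq f(\cdot-a)$ for $a\ge0$.

\subsection{The one-period problem}

The key fact is that optimal reinsurance preserves $\preceq$. Let $\mathcal J$ be a finite set of outcomes with probabilities $p_j$. Consider a premium
\begin{equation}\label{eq:q}
q(I)=\sum_{j\in\mathcal J}q_j(I_j),
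\end{equation}
where the $q_j$ are convex and nondecreasing on $[0,\infty)$, with Lipschitz constants whose sum is at most one.

\begin{lemma}[Exchange lemma]\label{lem:ex}
For $j\in\mathcal J$, let $f_j\preceq\wt f_j$ belong to $\mathcal C$ and let $0\le z_j\le\wt z_j$. Put
\[
V(x)=\max_{0\le I\le z}\sum_jp_jf_j\big(x-q(I)-z_j+I_j\big),
\]
and define $\wt V$ in the same way from $\wt f_j,\wt z_j$. Then $V,\wt V\in\mathcal C$ and $V\preceq\wt V$.
\end{lemma}

\begin{proof}
The objective is nondecreasing in $x$ and jointly concave in $(x,I)$, so $V,\wt V\in\mathcal C$. Fix $x<x'$. We have to prove
\begin{equation}\label{eq:goal}
\wt V(x)+V(x')\le\wt V(x')+V(x).
\end{equation}
Let $\wt I$ be optimal for $\wt V(x)$ and $I$ for $V(x')$. Denote the retentions, the surpluses after premium and their gap by
\[
\wt r=\wt z-\wt I,\quad r=z-I,\qquad \wt s=x-q(\wt I),\quad s=x'-q(I),\qquad G=s-\wt s .
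\]

\emph{Step 1: a family of transfers.} Since $\wt z_j\ge z_j$, we have $I_j-\wt I_j\le\wt r_j-r_j$. Let $a_j$ be the point of $[I_j-\wt I_j,\wt r_j-r_j]$ nearest to zero, and put $b_j=(G+a_j)^+-G^+$. Then $b_j$ lies between $0$ and $a_j$, and hence between $0$ and each endpoint of that interval. For $\gamma\in[0,1]$ set
\[
\wt J=\wt I+\gamma b,\qquad J=I-\gamma b .
\]
The indemnities $\wt J_j,J_j$ lie between $\wt I_j$ and $I_j$. The retentions $\wt r_j-\gamma b_j$ and $r_j+\gamma b_j$ lie between $\wt r_j$ and $r_j$. Therefore $0\le\wt J\le\wt z$ and $0\le J\le z$. By convexity of each $q_j$,
\begin{equation}\label{eq:cheap}
q(\wt J)+q(J)\le q(\wt I)+q(I).
\end{equation}

\emph{Step 2: the choice of $\gamma$.} Let $\chi(\gamma)=\wt s+\gamma G^++q(\wt I+\gamma b)$, so that $\chi(0)=x$. We have $b_j\ge a_j-G^-$, which gives $\wt I_j+b_j\ge I_j-G^-$. Monotonicity and the Lipschitz bound on $q$ yield
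\[
\chi(1)\ge\wt s+G^++q(I)-G^-=x'.
\]
By continuity we can fix $\gamma$ with $\chi(\gamma)=x'$. Together with \eqref{eq:cheap}, this gives
\begin{equation}\label{eq:surplus}
x'-q(\wt J)=\wt s+\gamma G^+,\qquad x-q(J)\ge s-\gamma G^+ .
\end{equation}

\emph{Step 3: comparison in each outcome.} Let $\wt x_j=\wt s-\wt r_j$ and $x_j=s-r_j$ be the original terminal wealths, and put $\delta_j=\gamma(G+a_j)^+$. Since $a_j\le\wt r_j-r_j$, we have $0\le\delta_j\le(x_j-\wt x_j)^+$. By \eqref{eq:surplus}, the contract $\wt J$ in the problem $\wt V(x')$ leaves the wealth $\wt x_j+\delta_j$. The contract $J$ in the problem $V(x)$ leaves at least $x_j-\delta_j$. If $\delta_j>0$, then $\wt x_j\le x_j-\delta_j$, so
\[
\wt f_j(\wt x_j+\delta_j)-\wt f_j(\wt x_j)\ge f_j(\wt x_j+\delta_j)-f_j(\wt x_j)\ge f_j(x_j)-f_j(x_j-\delta_j).
\]
This is trivial if $\delta_j=0$. Multiplying by $p_j$ and summing proves \eqref{eq:goal}.
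\end{proof}

\begin{lemma}\label{lem:div}
Let $A$ be a compact interval and $\Psi\in\mathcal C$. The map $f\mapsto\max_{d\in A}\{\Psi(d)+f(\cdot-d)\}$ sends $\mathcal C$ into itself and preserves $\preceq$.
\end{lemma}

\begin{proof}
The first assertion follows from joint concavity. Let $f\preceq\wt f$ have images $V,\wt V$, and let $x<x'$. Take $\wt d$ optimal for $\wt V(x)$ and $d$ optimal for $V(x')$. If $x-\wt d\le x'-d$, use $d$ in $\wt V(x')$ and $\wt d$ in $V(x)$; then \eqref{eq:goal} follows from $f\preceq\wt f$. Otherwise use $\wt d+(x'-x)$ and $d-(x'-x)$, respectively. Both lie in $[\wt d,d]$ and the remaining wealths are unchanged, so \eqref{eq:goal} follows from the concavity of $\Psi$.
\end{proof}

\subsection{Finite trees}

A \emph{tree} has periods $k=1,\dots,K$, whose outcomes $j\in\mathcal J$ are independent with probabilities $p_{k,j}$. After the word $w\in\mathcal J^{k-1}$ of earlier outcomes, the income in period $k$ is $c_k(w)$ and outcome $j$ causes a loss $Z_{k,j}(w)\ge0$. The premium $q_k=\sum_jq_{k,j}$ is of the form \eqref{eq:q}. At the end of the period a dividend is chosen in a compact interval $A_k$. The dividend and the remaining wealth are evaluated by $\Psi_k,U_k\in\mathcal C$. The value of the tree is $\overline V_0$, where $\overline V_K=0$ and
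\begin{align}
V_k(x,w)&=\max_{d\in A_k}\big\{\Psi_k(d)+U_k(x-d)+\overline V_k(x-d,w)\big\},\label{eq:dp1}\\
\overline V_{k-1}(x,w)&=\max_{0\le I\le Z_k(w)}\sum_jp_{k,j}V_k\big(x+c_k(w)-q_k(I)-Z_{k,j}(w)+I_j,\,wj\big).\label{eq:dp2}
\end{align}

Let $\sigma$ be an involution of $\mathcal J$ that exchanges two disjoint sets $\mathcal B,\mathcal B'$ and fixes the other outcomes. We call the tree \emph{self-exciting} if:
\begin{itemize}
\item $p_{k,\sigma j}=p_{k,j}$ and $q_{k,\sigma j}=q_{k,j}$ for all $j$, and $Z_{k,j}=0$ for $j\in\mathcal B'$;
\item for $j\in\mathcal B$, replacing a letter $\sigma j$ of $w$ by $j$ does not decrease any loss $Z_{k,i}(w)$ and does not increase $c_k(w)$.
\end{itemize}
Its \emph{decoupled tree} has the losses $Z_{k,\sigma j}(w)$ in place of $Z_{k,j}(w)$, and the same other data.

\begin{proposition}\label{prop:tree}
\begin{itemize}
\item[(a)] If two trees differ only in that $Z\le\wt Z$ and $c\ge\wt c$, then the value of the first is $\preceq$ the value of the second.
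\item[(b)] The value of a self-exciting tree is at most that of its decoupled tree.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Use backward induction. Step \eqref{eq:dp1} preserves $\preceq$ by Lemma \ref{lem:div}. Step \eqref{eq:dp2} preserves it by Lemma \ref{lem:ex}, since $f\preceq\wt f$ and $c\ge\wt c$ imply $f(\cdot+c)\preceq\wt f(\cdot+\wt c)$.

(b) Let $W_k,\overline W_k$ be the functions \eqref{eq:dp1}--\eqref{eq:dp2} of the decoupled tree. For $j\in\mathcal B$, its subtree after $wj$ has larger losses and smaller income than its subtree after $w\,\sigma j$. The induction in (a) therefore gives
\begin{equation}\label{eq:bad}
W_k(\cdot,w\,\sigma j)\preceq W_k(\cdot,wj).
\end{equation}
Suppose that $\overline V_k\le\overline W_k$, and hence $V_k\le W_k$. Take a contract $I$ in \eqref{eq:dp2}, and put $s=x+c_k(w)-q_k(I)$ and $r_j=Z_{k,j}(w)-I_j$. The contract $(I_{\sigma j})_j$ is feasible in the decoupled tree and has the same price. Its objective there exceeds $\sum_jp_{k,j}W_k(s-r_j,wj)$ by
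\[
\sum_{j\in\mathcal B}p_{k,j}\Big(\big[W_k(s,wj)-W_k(s-r_j,wj)\big]-\big[W_k(s,w\,\sigma j)-W_k(s-r_j,w\,\sigma j)\big]\Big).
\]
This is nonnegative by \eqref{eq:bad}, because $r_j\ge0$. Hence $\overline V_{k-1}\le\overline W_{k-1}$.
\end{proof}

The next result links trees to continuous time. It is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:approx}
Fix a regular criterion, two capitals $x,x'$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] For every measurable $B\subset E^{(1)}$ there is a self-exciting tree whose value at $x$ is within $\varepsilon$ of $v(x)$, and whose decoupled tree has value at $x$ within $\varepsilon$ of $v^B(x)$.
\item[(b)] If $\M\le\wt\M$, there are two trees as in Proposition \ref{prop:tree}(a) whose values at $x$ and $x'$ are within $\varepsilon$ of those of $v$ and $\wt v$, respectively.
\end{itemize}
\end{proposition}

\section{Comparison results and monotonicity of the marginal value}\label{sec:comparison}

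To pass from values to a single dominating strategy we need a compactness statement, also proved in Appendix \ref{app}. Fix a strategy $(I,D)$ of $\M$ with wealth $X$. For a strategy $(J,D')$ of $\M^B$ with wealth $X'$, list the countably many quantities
\[
\E[X'_t\wedge a]-\E[X_t\wedge a],\qquad \E[D'_i\wedge a]-\E[D_i\wedge a],
\]
with $a\in\mathbb Q$, $t\in(\mathbb Q\cap(0,T))\cup\{T\}$ and $i\le m$, as $\phi_1(J,D'),\phi_2(J,D'),\dots$. Each $\phi_l$ is finite and concave. Let $\mu$ be the finite measure $\lambda_t(y)F(\ud y)\,\ud t\,\ud\Pp$ of the model $\M^B$.

\begin{lemma}\label{lem:compact}
Let $(J^n,D^n)$ be strategies of $\M^B$ with $\liminf_n\phi_l(J^n,D^n)\ge0$ for every $l$. Then the Ces\`aro means of a subsequence converge, $\mu$-a.e.\ and $\Pp$-a.s.\ respectively, to a strategy that dominates $(I,D)$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
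Let Assumptions \ref{ass:int} and \ref{ass:mon} hold, and let $B\subset E^{(1)}$ be measurable. Every strategy of $\M$ is dominated by a strategy of $\M^B$ with the same initial capital. In particular, it is dominated by a strategy of $\Mx$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:tree}(b) and \ref{prop:approx}(a) give
\begin{equation}\label{eq:vvB}
v(x)\le v^B(x)\quad\text{for every regular criterion.}
\end{equation}
Fix $(I,D)$ and $n$. Let $\mathcal K_n$ be the set of $a\in\R^n$ for which some strategy $(J,D')$ of $\M^B$ satisfies $a_l\le\phi_l(J,D')$ for all $l\le n$. This set is convex, and it is stable under decreasing any coordinate. If the origin were outside its closure, strict separation would provide weights $\gamma_l\ge0$ such that
\[
\sup_{(J,D')}\sum_{l\le n}\gamma_l\phi_l(J,D')<0 .
\]
These weights define a regular criterion for which $(I,D)$ achieves strictly more than $v^B(x)$, contradicting \eqref{eq:vvB}. Hence some strategy $(J^n,D^n)$ satisfies $\phi_l(J^n,D^n)\ge-1/n$ for all $l\le n$. Lemma \ref{lem:compact} concludes the proof.
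\end{proof}

\begin{corollary}\label{cor:main}
Let Assumptions \ref{ass:int} and \ref{ass:mon} hold.
\begin{itemize}
\item[i)] For arbitrary utility functions in \eqref{eq:value}, the value $v^B(x)$ is nondecreasing in the set $B$. It is smallest in $\M$ and largest in $\Mx$.
\item[ii)] Let $m=0$, and impose upper bounds on the expected shortfall of $-X_t$ at any collection of dates and levels. If a strategy of $\M$ meets these bounds, so does a strategy of $\Mx$ with the same capital. Under the EVP with constant $\theta>0$, the latter can be chosen to cede no more in expectation on each interval $[0,t]$.
\item[iii)] Let $f\ge0$ be a measurable function on $(0,T]\times E^{(1)}$ with $\E\int f\,\ud N<\infty$. Then $\int f\,\ud N'$ is smaller than $\int f\,\ud N$ in the convex order.
\end{itemize}
\end{corollary}

\begin{proof}
Part i) follows from the theorem and \eqref{eq:iter}. For ii), recall that $X_t\icv X'_t$ implies that $-X'_t$ has the smaller expected shortfall at every level. Under the EVP,
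\[
0\le\E[X'_t]-\E[X_t]=\theta\Big(\E\int_0^t\!\!\int I\,\ud N-\E\int_0^t\!\!\int J\,\ud N'\Big).
\]
For iii), take $z=f$, $c=0$, $m=0$, the EVP with $\theta=1$, and $I=0$. The last display forces $J=0$ $\mu$-a.e. The two terminal wealths are then ordered by $\icv$ and have equal means.
\end{proof}

\begin{remark}
The two models are not equivalent. In Example \ref{ex:DZ} write $Z=Z^{(1)}$, and suppose that $Z$, $\ell(Z)$ and $Z^{(2)}$ are square integrable. Split each aggregate loss into its compensator and a martingale. The martingales have equal variances, and in $\Mx$ the two parts are uncorrelated. Computing their covariance in $\M$ shows that the variance of the aggregate loss exceeds that in $\Mx$ by
\[
2\,\E[Z]\,\E[Z\ell(Z)]\int_0^T\!\!\int_0^te^{(\E[\ell(Z)]-\alpha)(t-s)}\E[\lambda_s]\,\ud s\,\ud t ,
\]
which is positive whenever $\E[Z\ell(Z)]>0$.
\end{remark}

For exponential utility, the monotonicity in the intensity discussed by \citet{CC} means that the marginal value of wealth rises with the intensity. Under our assumptions this property holds for every utility.

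\begin{theorem}\label{thm:marginal}
Let $\M\le\wt\M$ satisfy Assumptions \ref{ass:int} and \ref{ass:mon}. Let $m=0$, and take the criterion $\E[U(X_T)]$ for a utility function $U$. Then
\[
\wt v(x)+v(x')\le\wt v(x')+v(x)\qquad\text{for }x<x'.
\]
In particular, in Example \ref{ex:DZ} with constant income, the increment $v(x')-v(x)$ is nondecreasing in $\lambda_0$, $\beta$ and $\ell$ wherever the values are finite.
\end{theorem}

\begin{proof}
For Lipschitz $U$, combine Propositions \ref{prop:tree}(a) and \ref{prop:approx}(b). In general, choose Lipschitz utilities $U_n\downarrow U$. It suffices to show, in either model, that their values $v_n(x)$ decrease to $v(x)$. Let $I^n$ be $1/n$-optimal for $U_n$. As in the proof of Lemma \ref{lem:compact}, the Ces\`aro means of a subsequence converge to an indemnity $I$, and their terminal wealths converge in $L^1$ to its terminal wealth $X_T$. Concavity and $U_k\ge U_n$ for $n\ge k$ give $\E[U_k(X_T)]\ge\lim_nv_n(x)$ for every $k$. By monotone convergence, $v(x)\ge\lim_nv_n(x)$. The reverse inequality is clear.
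\end{proof}

\section{Standard reinsurance contracts under the EVP}\label{sec:contracts}

Theorem \ref{thm:main} allows the dominating strategy to use any contract. We now confine both insurers to the same standard class, and then examine the condition on income.

\subsection{Excess-of-loss and limited excess-of-loss reinsurance}

Fix a measurable coverage limit $\beta_M(t)\in(0,\infty]$. We consider contracts
\begin{equation}\label{eq:XL}
J_t(y)=\big(z(t,y)-b_t\big)^+\wedge\beta_M(t),
\end{equation}
with a predictable retention level $b_t\in[0,\infty]$. The choice $\beta_M=\infty$ gives ordinary excess-of-loss reinsurance.

\begin{theorem}\label{thm:XL}
Let Assumptions \ref{ass:int} and \ref{ass:mon} hold, and let reinsurance be priced by the EVP. Every strategy of $\M$ with $I_t\le\beta_M(t)$ is dominated by a strategy of $\Mx$ with the same initial capital and an indemnity of the form \eqref{eq:XL}. In particular, $\Mx$ dominates $\M$ when both insurers are confined to the contracts \eqref{eq:XL}.
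\end{theorem}

\begin{proof}
\emph{Step 1: the coverage limit.} Apply Theorem \ref{thm:main} with the price $g(t,y,i)+n(i-\beta_M(t))^+$. This leaves the wealth of the given strategy unchanged, and yields a dominating strategy $(J^n,D^n)$. Comparing the means of terminal wealth plus dividends gives
\[
n\int(J^n-\beta_M)^+\ud\mu\le x+\E\int_0^Tc_t\,\ud t-\E\Big[X_T+\sum_iD_i\Big].
\]
The strategies $(J^n,D^n)$ still dominate at the lower price $g$. Lemma \ref{lem:compact} therefore provides a dominating strategy $(J,D')$ with $J\le\beta_M$, after a change on a $\mu$-null set.

\emph{Step 2: a single loss.} Let $\pi_t$ be the probability on $E^{(1)}$ proportional to $\lambda_t(y)F(\ud y)$. The times at which it is undefined, or at which $z(t,\cdot)$ is not $\pi_t$-integrable, almost surely carry no losses and no premium; there we put $b_t=\infty$. Elsewhere, let $b_t$ be the least $b\in[0,\infty]$ for which $J^*_t=(z-b)^+\wedge\beta_M$ has the same $\pi_t$-mean as $J_t$. It exists by continuity, and it is predictable.

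Under $\pi_t$, the retention $r^*_t=z-J^*_t$ is smaller than $r_t=z-J_t$ in the convex order. This is the classical argument of \citet{Arrow} and \citet{Ohlin}, and we recall it. The case $b_t=\infty$ is trivial. Otherwise, $r^*_t<b_t$ implies $J^*_t=0\le J_t$, and $r_t^*>b_t$ implies $J^*_t=\beta_M\ge J_t$. For convex $\psi$ it follows that
\[
\psi(r_t)-\psi(r_t^*)\ge\psi'_+(r^*_t)(J^*_t-J_t)\ge\psi'_+(b_t)(J^*_t-J_t),
\]
and the last expression has mean zero.

By \citet[Theorem 1.3]{LV}, two probability kernels into $\R$ with finite first moments that are pointwise convex ordered admit a measurable martingale coupling. Compose this coupling with the conditional law of the mark given $r_t$. We obtain a predictable kernel $Q_t(y,\ud\hat y)$ such that
\begin{equation}\label{eq:kernel}
\pi_tQ_t=\pi_t,\qquad\int r_t(\hat y)\,Q_t(y,\ud\hat y)=r_t^*(y)\quad\text{for }\pi_t\text{-a.e. }y.
\end{equation}

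\emph{Step 3: changing the contract for the $n$th loss.} Let $(T'_k,Y_k)$ be the losses of $\Mx$, with $T'_0=0$ and with $T'_k=\infty$ after the last one. Given $N$ and all the times $T'_k$, the marks $Y_k$ are independent with laws $\pi_{T'_k}$. On $\{T'_n\le T\}$, form a fictitious history by replacing $Y_n$ with $\widehat Y_n\sim Q_{T'_n}(Y_n,\cdot)$. Among the loss marks, the kernel $Q_{T'_n}$ depends only on $Y_1,\dots,Y_{n-1}$. By \eqref{eq:kernel}, the fictitious history thus has the same law as the true one.

Let $\widehat J,\widehat D,\widehat X$ be the indemnity, dividends and wealth of $(J,D')$ along the fictitious history. Write $\langle\cdot\rangle$ for integration over $\widehat Y_n$ with the true history fixed. Define a new strategy with dividends $\langle\widehat D_i\rangle$ and indemnity
\[
J_t\ \text{ for }t\le T'_{n-1},\qquad J^*_t\ \text{ for }T'_{n-1}<t\le T'_n,\qquad\langle\widehat J_t\rangle\ \text{ for }t>T'_n .
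\]
It is admissible and respects the limit $\beta_M$. The premium is linear, and neither the intensity nor the income depends on the losses. By \eqref{eq:kernel}, the new wealth is therefore $\langle\widehat X_t\rangle$. Jensen's inequality shows that the new strategy dominates $(J,D')$, and that the $L^1$ norms of the dividends have not increased.

\emph{Step 4: iteration.} Apply Steps 2 and 3 successively for $n=1,2,\dots$, each time to the current strategy. After round $n$, the indemnity has the form \eqref{eq:XL} up to $T'_n$. Each path has finitely many losses, so along it the strategy eventually stops changing. The limit has the form \eqref{eq:XL} on $[0,T]$. By Fatou's lemma its dividends are integrable. Since the functions $\cdot\wedge a$ are bounded above, Fatou's lemma also shows that it dominates $(I,D)$.
\end{proof}

\subsection{Proportional reinsurance}

Now let $I_t(y)=(1-u_t)z(t,y)$, with a predictable retention $u_t\in[0,1]$. The transfers in Lemma \ref{lem:ex} do not preserve this class, and the conclusion itself fails.

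\begin{theorem}\label{thm:prop}
There exist a model satisfying Assumptions \ref{ass:int} and \ref{ass:mon}, with constant income and the EVP, an initial capital and a Lipschitz utility $U$ with the following property. With $m=0$ and proportional reinsurance only, the supremum of $\E[U(X_T)]$ is strictly larger in $\M$ than in $\Mx$.
\end{theorem}

\begin{proof}
Take $T=3$, $x=5$, $c=0$, $E=E^{(1)}=\{1,5,10\}$ with counting measure, and $z(t,y)=y$. Let $A$ be the event that $N$ has a point in $(0,1]$. For small $h>0$ put
\[
\lambda_t(1)=h^4\one_{(0,1]}(t)+h\one_A\one_{(2,3]}(t),\qquad\lambda_t(5)=\lambda_t(10)=h^2\one_{(1,2]}(t).
\]
Let $\theta=3$ on $(1,2]$ and $\theta=5$ elsewhere. Take $U(s)=s-4s^--(s+5)^-$. Its slopes are $1$, $5$ and $6$ on $(0,\infty)$, $(-5,0)$ and $(-\infty,-5)$.

\emph{Step 1: reduction to the second period.} Cancelling all cover outside $(1,2]$ saves a premium $P$ and forgoes recoveries $R$, with $\E[P]=6\,\E[R]$. Since $U(s+P-R)\ge U(s)+P-6R$, such cover is useless in both models. The continuation utility at time $2$ is thus $U$ on $A^c$. On $A$ it is $\wt U=\E[U(\cdot-C)]$, where $C$ is Poisson with mean $h$.

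Let $V$ and $\wt V$ be the values of the proportional reinsurance problem on $(1,2]$ with terminal utilities $U$ and $\wt U$. They are the same in both models, because signals in $(1,2]$ are independent of the losses and affect no intensity. Put $\Delta=\wt V-V$, and let $n$ be the number of losses in $(0,1]$. In either model the optimal value is
\[
\E[V(5-n)+\one_A\Delta(5-n)].
\]
In $\M$ we have $A=\{n\ge1\}$. In $\Mx$ the event $A$ has the same probability but is independent of $n$. Now $\Delta$ is $6$-Lipschitz and $\E[n-1\mid n\ge1]=O(h^4)$. Hence the value in $\M$ exceeds that in $\Mx$ by
\begin{equation}\label{eq:gap}
\Pp(A)\Pp(A^c)\big[\Delta(4)-\Delta(5)+O(h^4)\big].
\end{equation}

\emph{Step 2: expansion.} Let $s\in\{4,5\}$ be the wealth at time $1$ and let $f\in\{U,\wt U\}$. Write $r_t=5u_t$ for the retention used as long as no loss has occurred in $(1,2]$. The premium rate is then $12h^2(5-r_t)$. Uniformly for $a\in[3,5]$ we have $U(a)=a$ and $\wt U(a)=a-h+O(h^4)$. Splitting according to zero, one or more losses gives, uniformly over strategies,
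\begin{align*}
\E[f(X_2)]&=f(s)+h^2\int_1^2\psi(r_t)\,\ud t+O(h^4),\\
\psi(r)&=12(r-5)+f(s-r)+f(s-2r)-2f(s).
\end{align*}
For $f=U$, the slope of $\psi$ is at least $12-1-10=1$ when $r<s$, and at most $12-5-10=-3$ when $r>s$. The slopes of $\wt U$ and $U$ differ by at most $5h$. For $h<1/15$, the function $\psi$ is therefore maximal at $r=s$ in both cases. With $d=\wt U-U$ we obtain
\[
\Delta(s)=d(s)+h^2\big[d(0)+d(-s)-2d(s)\big]+O(h^4).
\]
Both $d(4)$ and $d(5)$ equal $-h+O(h^4)$, while $d(-5)=-6h$ and $d(-4)=-6h+1-e^{-h}$. Thus $\Delta(4)-\Delta(5)=h^3+O(h^4)$, and \eqref{eq:gap} is positive for small $h$.
\end{proof}

The mechanism is as follows. An early small loss induces the insurer to cede a larger share. Since one share applies to all claim sizes, she is then better off after a large claim than she would have been without the early loss. Self-excitation places the additional late claims in precisely this better protected scenario.

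\subsection{Income proportional to the intensity}

In the premium examples of \citet{CC}, the insurer's own income is proportional to the intensity. This violates Assumption \ref{ass:mon} ii), because a claim now brings extra income as well as extra risk.

\begin{proposition}\label{prop:rating}
For every $\kappa>0$ there is a model with unit claims, the EVP and $c_t=\kappa\lambda_t$ that satisfies Assumptions \ref{ass:int} and \ref{ass:mon} i), and a Lipschitz utility of terminal wealth whose optimal value is strictly larger in $\M$ than in $\Mx$.
\end{proposition}

\begin{proof}
Take $T=2$, $x=0$, $m=0$, $\theta=1$ and $U(s)=s-(s-\kappa)^-$. With $A$ as above, let $\lambda_t=\one_{(0,1]}(t)+\kappa^{-1}\one_A\one_{(1,2]}(t)$. The slopes of $U$ lie in $[1,2]$, so cover is useless, as in Step 1 of the previous proof. If $n$ and $C$ count the losses in the two periods, then
\[
Y:=X_2-\kappa=-n+\one_A(1-C).
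\]
The mean of $Y$ is the same in both models. In $\M$ we have $A=\{n\ge1\}$, so $Y^+=0$. In $\Mx$ we have $\Pp(Y=1)>0$. The conclusion follows from $\E[U(X_2)]=\kappa+2\E[Y]-\E[Y^+]$.
\end{proof}

\begin{remark}
A ranking remains available if such an income is read as a tariff on the insurer's own claims record. In Example \ref{ex:DZ} with $c_t=\kappa\lambda_t$, a claim of size $z$ at time $t$ generates the total surcharge
\[
\varsigma(t,z)=\kappa\,\ell(z)\big(1-e^{-\alpha(T-t)}\big)/\alpha .
\]
The rest of the income does not depend on claims. Suppose that $m=0$, that $\varsigma(t,z)\le z$, and that the externally-excited insurer collects the same surcharge on her own losses instead of on the signals. Apply Theorem \ref{thm:main} with claim sizes $z-\varsigma$. It shows that she can dominate the terminal wealth of every strategy of $\M$ that retains at least the surcharge on each claim.
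\end{remark}

\appendix

\section{Technical proofs and auxiliary results}\label{app}

We realize $\M$ and $\M^B$ on one Poisson random measure. Let $S=(E\cup B')\times(0,\infty)$, with points $\eta=(y,\zeta)$ and measure $\nu=F\otimes\ud\zeta$. Let $\Pi$ be Poisson on $(0,T]\times S$ with mean $\ud t\,\nu(\ud\eta)$, and let $\bG$ be its completed filtration. In $\M$ the marks in $B'$ have intensity zero. Let $\sigma$ exchange $(y,\zeta)$ and $(y',\zeta)$ for $y\in B$ and fix all other points. It preserves $\nu$ and the price $g(t,\eta,i):=g(t,y,i)$.

The \emph{loss field} of $\M$ is $Z_t(\eta)=z(t,y)\one_{\{\zeta\le\lambda_t(y)\}}$, and that of $\M^B$ is $Z_t(\sigma\eta)$. Given a predictable loss field $Z$ and an income $c$, a \emph{$\bG$-strategy} consists of a $\bG$-predictable field $0\le H\le Z$ and integrable $\bG$-adapted dividends. Its wealth is
\[
x+\int_0^t\Big(c_s-\int_Sg(s,\eta,H_s(\eta))\nu(\ud\eta)\Big)\ud s-\int_0^t\!\!\int_S(Z-H)\,\ud\Pi-\sum_{\tau_i\le t}D_i .
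\]
Every strategy $(I,D)$ is a $\bG$-strategy, with $H=I\one_{\{\zeta\le\lambda_t(y)\}}$. The extra information in $\bG$ is of no use.

\begin{lemma}\label{lem:proj}
In each of the two models, every $\bG$-strategy is dominated by a strategy adapted to the observed filtration $\bF$ of that model.
\end{lemma}

\begin{proof}
Let $N$ and $\lambda$ be the full event process and the intensity of the model in question. Consider the finite measure $\bar\mu=\one_{\{\zeta\le\lambda_t(y)\}}\nu(\ud\eta)\,\ud t\,\ud\Pp$. Let $J$ be the $\bar\mu$-conditional expectation of $H$ given the $\sigma$-field of $\bF$-predictable fields indexed by $y$. We can take $0\le J\le z$. Put $D'_i=\E[D_i\mid\mathcal F_{\tau_i}]$.

Let $\xi\ge0$ be bounded and $\mathcal F_T$-measurable, and let $M_t=\E[\xi\mid\mathcal F_t]$. In the natural filtration of a marked point process, every martingale is a constant plus a compensated integral \citep{Jacod}. Thus
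\[
M_t=M_0+\int_0^t\!\!\int\Gamma_s(y)\big(N(\ud s,\ud y)-\lambda_s(y)F(\ud y)\ud s\big).
\]
The $\bF$-predictable field $\Gamma$ gives the jumps of $M$, so it can be taken bounded. The compensator of $N$ is the same in $\bG$, and hence $M$ is a $\bG$-martingale. It follows that $\E[\xi D_i]=\E[M_{\tau_i}D_i]=\E[\xi D'_i]$. By optional projection and compensation,
\begin{align*}
\E\Big[\xi\int_0^t\!\!\int H\,\ud\Pi\Big]&=\int_{\{s\le t\}}(M_{s-}+\Gamma_s)H_s\,\ud\bar\mu\\
&=\int_{\{s\le t\}}(M_{s-}+\Gamma_s)J_s\,\ud\bar\mu=\E\Big[\xi\int_0^t\!\!\int J\,\ud N\Big].
\end{align*}
For the premiums, the conditional Jensen inequality gives
\[
\int_{\{s\le t\}}M_{s-}\,g(s,y,H_s)\,\ud\bar\mu\ge\int_{\{s\le t\}}M_{s-}\,g(s,y,J_s)\,\ud\bar\mu .
\]
As $\xi$ is arbitrary, the wealth $X'$ of $(J,D')$ satisfies $X'_t\ge\E[X_t\mid\mathcal F_T]$. Dominance now follows from Jensen's inequality.
\end{proof}

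\begin{proof}[Proof of Proposition \ref{prop:approx}]
By Lemma \ref{lem:proj}, all values may be computed over $\bG$-strategies. We first prove (a), performing each step in both models at once. Norms are $L^1$ norms for $\ud\Pp\,\ud t\,\ud\nu$ or $\ud\Pp\,\ud t$.

\emph{Step 1: Lipschitz prices.} Let $g^L(t,\eta,i)=\int_0^i(\partial_ag(t,\eta,a)\wedge L)\,\ud a$. For $0\le H\le Z$ we have $0\le g(H)-g^L(H)\le g(Z)-g^L(Z)$. The right-hand side tends to zero in $L^1$ as $L\to\infty$, by Assumption \ref{ass:int}. Since the criterion is Lipschitz, the values converge. We may therefore assume that $g$ is $L$-Lipschitz in $i$.

For other integrable data $(\widehat Z,\widehat c)$ with $\widehat Z\ge0$, replacing $H$ by $H\wedge\widehat Z$ changes the indemnity by at most $|Z-\widehat Z|$. This argument is symmetric in the two sets of data, so their values differ by at most
\begin{equation}\label{eq:stab}
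\mathrm{const}\cdot\big(\|Z-\widehat Z\|+\|c-\widehat c\|\big).
\end{equation}

\emph{Step 2: elementary data.} Choose nested partitions of $(0,T]$ into left-open intervals, with mesh tending to zero, whose endpoints include all $s_l$ and $\tau_i$. Choose also finite families of disjoint cells of $S$ with finite measure, such that:
\begin{itemize}
\item each cell of level $n$ is a union of cells of level $n+1$;
\item the cells of all levels cover $S$ and generate its $\sigma$-field;
\item $\sigma$ permutes the cells of each level, and the marks of any cell lie in just one of $B$, $B'$ and $E\setminus B$.
\end{itemize}
Null cells are ignored. A \emph{box} is the product of an interval and a cell of the same level.

For an integrable predictable field $H$, define $\mathcal A_nH$ on a box of level $n$ as follows. Average $H$ over the box, and then condition on the counts of $\Pi$ in the level-$n$ boxes of earlier intervals. Outside the boxes put $\mathcal A_nH=0$. Define $\mathcal A_nc$ in the same way, by averaging over intervals. The operators $\mathcal A_n$ are positive contractions. Over any fixed cell they are eventually conditional expectations along increasing $\sigma$-fields, which generate the predictable one up to null sets. Martingale convergence and density give $\mathcal A_nH\to H$ and $\mathcal A_nc\to c$ in $L^1$.

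By \eqref{eq:stab}, we may replace $(Z,c)$ by $(\mathcal A_nZ,\mathcal A_nc)$ truncated at a large constant, at an arbitrarily small cost. This operation commutes with applying $\sigma$ to the argument $\eta$. The new data are bounded functions of finitely many past counts, and do not depend on the counts over $B'$. Given the counts, the atoms are independent within their boxes. Raising one count thus amounts to adding one independent atom. By Lemma \ref{lem:mono} and Assumption \ref{ass:mon}, the new $Z$ is nondecreasing and the new $c$ is nonincreasing in each count over $B$.

\emph{Step 3: elementary strategies.} For these data, take a nearly optimal $\bG$-strategy $(H,D)$ in each model. At a finer level $n'$ we have $0\le\mathcal A_{n'}H\le\mathcal A_{n'}Z=Z$. Replace $H$ by $\mathcal A_{n'}H$. Replace $D_i$ by its conditional expectation given the level-$n'$ counts up to $\tau_i$, truncated to $[-R,R]$. For large $n'$ and $R$ these strategies are still nearly optimal, by $L^1$ convergence. Fix $n'$ and $R$, and let $S_0$ be the union of the cells of level $n'$.

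\emph{Step 4: the tree.} Keep these cells, and refine the time partition to intervals $\Delta_1,\dots,\Delta_K$ of length at most $h$. Let $\mathcal J$ consist of the cells and a symbol $0$. Let $\xi_k$ be the cell containing the first atom of $\Pi$ in $\Delta_k\times S_0$, or $0$ if there is none. The $\xi_k$ are independent, and their laws $p_{k,\cdot}$ are $\sigma$-invariant.

A word prescribes counts: each nonzero letter stands for one atom in that cell during the corresponding interval. Let $Z_{k,j}(w)$ be the value of $Z$ on $\Delta_k\times j$ for these counts, and let $c_k(w)$ be $|\Delta_k|$ times the value of $c$. Put $Z_{k,0}=0$, $q_{k,0}=0$ and
\[
q_{k,j}(i)=\int_{\Delta_k\times j}g(t,\eta,i)\,\ud t\,\nu(\ud\eta).
\]
The Lipschitz constants of the $q_{k,j}$ sum to at most $hL\nu(S_0)$, which is below one for small $h$. Let $A_k=[-R,R]$ at dividend dates and $A_k=\{0\}$ otherwise. Take the utilities from the criterion, and zero at the other dates. By Step 2 this tree is self-exciting, with $\mathcal B$ the set of cells over $B$. The same construction for $Z_t(\sigma\eta)$ gives its decoupled tree.

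The strategies of Step 3 become tree strategies when evaluated at the counts prescribed by a word. Conversely, a tree strategy becomes a $\bG$-strategy: use the indemnity $I_{k,j}(\xi_1,\dots,\xi_{k-1})\wedge Z$ on $\Delta_k\times j$, and the same dividends. In both directions, the wealths at the grid dates and the dividends agree unless some $\Delta_k\times S_0$ contains two or more atoms. That event has probability $O(h)$. All these wealths and dividends are bounded by a constant multiple of $1+\Pi((0,T]\times S_0)$, uniformly in $h$ and in the strategy. By the Cauchy--Schwarz inequality, the criteria differ by $O(\sqrt h)$. Taking $h$ small proves (a).

For (b), take $B=\emptyset$ and construct both models from $\Pi$. Lemma \ref{lem:mono} and Assumption \ref{ass:mon} give $Z\le\wt Z$ and $c\ge\wt c$ along every path. Averaging and truncation preserve these inequalities. It remains to perform Steps 1--4 simultaneously for the two models and the two capitals.
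\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Let $X^n$ be the wealth of $(J^n,D^n)$. The hypothesis with $a=0$ bounds $\E[(X^n_T)^-]$ and $\E[(D^n_i)^-]$. By \eqref{eq:X},
\[
\sum_iD^n_i\le x+\int_0^T|c_t|\,\ud t+(X^n_T)^-,
\]
so the dividends are bounded in $L^1(\Pp)$. The fields $J^n$ are bounded by $z\in L^1(\mu)$.

We use the theorem of \citet{Komlos}. It states that an $L^1$-bounded sequence on a finite measure space has a subsequence all of whose further subsequences converge a.e., in the Ces\`aro sense, to one integrable limit. Apply it to each of the finitely many components. This gives Ces\`aro means $(\bar J^n,\bar D^n)$ converging a.e.\ to a limit $(J,D')$, which can be chosen to be a strategy.

By dominated convergence, $\bar J^n\to J$ and $g(\bar J^n)\to g(J)$ in $L^1(\mu)$. Hence the wealths converge in probability at each date, and in $L^1$ if $m=0$. Concavity gives $\liminf_n\phi_l(\bar J^n,\bar D^n)\ge0$. The functions $\cdot\wedge a$ are bounded above, so Fatou's lemma yields $\phi_l(J,D')\ge0$ for every $l$. These inequalities extend to all real $a$ by continuity. They extend to all dates by right-continuity of the wealths and dominated convergence.
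\end{proof}

\end{document}
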